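# A 0.501-Approximation for Budgeted Adaptive Influence Maximization under Independent Cascades: A Shadow-Policy Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a graph, node costs and a budget, budgeted adaptive influence maximization (BAIM) asks for a policy that buys seeds one at a time, observes each cascade, never overspends, and maximizes the expected number of activated nodes. For the independent cascade model with full-adoption feedback, the best published guarantee that we know of is $(1-1/e)/2\approx0.316$, approached by the MAPLE algorithm of Guo, Feng, Zhang and Wang.

We give two randomized policies for this model, both for arbitrary positive costs. The first adds a simple exit test to the cost-aware greedy rule. It achieves ratio $1/2-\epsilon$ in time polynomial in the input size and $1/\epsilon$. The second achieves ratio $0.501$ in polynomial time, although the degree of the polynomial is enormous. Hence $1/2$ is not the approximation threshold of the problem. The gap to the hardness bound $1-1/e$ remains open.

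## 1 INTRODUCTION

A viral marketing campaign can recruit influencers in sequence and use the outcome of each recruitment to choose the next. Influencers charge different prices, and the client's budget must be respected whatever happens. Guo et al. [8] formalized this as the BAIM problem. Their algorithm MAPLE randomizes between the cost-aware greedy policy and one influential node. With subroutines of accuracy $\alpha,\beta\le1$, its ratio is $\frac{\beta}{1+\beta}(1-e^{-\alpha})\le(1-1/e)/2$ [8, Theorem 3.5].

Without feedback, one reaches $1-1/e$ by guessing a few important seeds and buying them first [12, 13]. That argument does not carry over. An optimal policy may start with many cheap seeds and let their cascades determine both *which* expensive node it buys and *when*. Nor can feedback be ignored, since the adaptivity gap can be as large as $2.618$ [3].

We use the fact that a cascade can be simulated at no cost, and compare our policy with a simulated copy of the optimum, called the *shadow*. If our ratio were close to $1/2$, two things would follow. First, greedy would collect nearly everything that cheap nodes can offer. Second, the optimum would usually spend a sizeable amount on cheap nodes, leaving room for a profitable opening before its expensive purchases. We show that these facts together force a better ratio.

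Our contributions are as follows. Both assume the independent cascade model with known edge probabilities and full-adoption feedback. Both bound the expected spread against the optimal adaptive policy, and both respect the budget on every outcome.

- **GreedyExit** achieves ratio $1/2-\epsilon$ in time polynomial in the input size and $1/\epsilon$ (Theorem 3.6). No rule for exiting from greedy with one last node can beat $1/2$.
- **STEER** achieves ratio $0.501$ in polynomial time (Theorem 4.3). This is our main result. The algorithm is not practical, and we have not optimized the constant.

We do not reach $1-1/e$, and we make no claim about the linear threshold model.

## 2 PRELIMINARIES

The network is a directed graph $G=(V,E)$ with $n$ nodes and rational costs $c(v)>0$. We scale the budget to $1$ and assume that some node costs at most $1$.

**Table 1: Frequently used notations.**

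| Notation | Description |
|---|---|
| $\Delta_H(v)$ | expected size of the cascade of $v$ in $H$ |
| $H\ominus v$ | random residual graph after seeding $v$ in $H$ |
| $\mathrm{OPT}(H,b)$ | optimal spread on $H$ with budget $b$ |
| $\rho,\ \mu$ | largest density and largest influence of an affordable node |
| $\Gamma,\ W$ | spread of greedy, without and with an optimal exit |
| $r$ | optimal value of a steered plan |

### 2.1 Influence Propagation and Realization

In the independent cascade (IC) model [11], each edge is live independently with a known probability. The *coin* of a node is the list of statuses of its outgoing edges, and a *realization* fixes all coins. Seeding $v$ activates its *cascade*, the set of inactive nodes reachable from $v$ along live edges. Full-adoption feedback [7] reveals the coin of every activated node. No live edge leaves the active set, so what remains is a fresh instance on the *residual graph* induced by the inactive nodes.

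All subgraphs below are induced. We have $\Delta_H(v)\ge1$ for $v\in H$, and we set $\Delta_H(v)=0$ otherwise. Deleting nodes cannot increase $\Delta_H(v)$. The *density* of $v$ is $\Delta_H(v)/c(v)$.

### 2.2 Budgeted Adaptive Influence Maximization

**Definition 2.1 (BAIM [8]).** Find a policy whose seeds cost at most $1$ on every outcome and whose *spread*, the expected number of activated nodes, is maximum.

The optimal spread satisfies
$$\mathrm{OPT}(H,b)=\max_{v\in H,\ c(v)\le b}\big\{\Delta_H(v)+\mathbb E\,\mathrm{OPT}(H\ominus v,\,b-c(v))\big\},\tag{1}$$
where an empty maximum is $0$. We write $\mathrm{OPT}=\mathrm{OPT}(G,1)$ and fix a deterministic optimal policy $\pi^*$.

### 2.3 Existing Solutions

MAPLE stops greedy at the first node that does not fit, and covers that loss with a separate singleton solution. For deterministic set functions, Greedy+Max [15] instead adds the best fitting element to every greedy prefix and returns the best result, which gives ratio $1/2$. An adaptive policy cannot return to an earlier prefix. It must decide when to exit as it goes.

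## 3 OUR SOLUTION

We treat influences as exactly known until Appendix A.10, which replaces them by estimates.

### 3.1 Plans

**Definition 3.1 (Plan).** A *plan* is a randomized adaptive seeding procedure that declares each seed *paid* or *free* before seeing its cascade. Both kinds of seed activate nodes. The *cost* of a plan counts only paid seeds. Its *value* is the expected total size of the paid cascades.

**Lemma 3.2 (Simulation).** *Let $H'\subseteq H$. Every plan on $H'$ can be carried out by a policy on $H$ that buys only the paid seeds and whose spread is at least the value of the plan.*

In particular, $\mathrm{OPT}(H',b)\le\mathrm{OPT}(H,b)$. This is a form of the policywise submodularity of Tang and Yuan [14].

**Lemma 3.3 (Overlap).** *Run plans $\sigma$ and $\pi$ separately on the same realization of $H$, and let $A$ be the set activated by $\sigma$. Condition on the history of $\sigma$. Then there is a plan on $H-A$ whose paid seeds are distributed as those of $\pi$, and whose value is the expected number of nodes outside $A$ in the paid cascades of $\pi$.*

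The proofs are in the appendix. The two lemmas give
$$\mathrm{OPT}(H,b)\le\mathbb E|A|+\mathbb E\,\mathrm{OPT}(H-A,b).\tag{2}$$
We also use a simple fact. If the paid seeds of a plan cost at most $t$ in total, and each has density at most $\rho$ in the starting graph, then the value is at most $\rho t$.

### 3.2 The GreedyExit Algorithm

At a *state* $(H,b)$, a node of $H$ is *affordable* if it costs at most $b$. Let $\rho$ and $\mu$ be the largest density and the largest influence of an affordable node. Let $d$ be an affordable node of density $\rho$, with ties broken in a fixed order, and let $g=\Delta_H(d)$.

A greedy step leads to $(H\ominus d,\,b-c(d))$, and primes denote quantities at that random state. A state without affordable nodes is *terminal*, and all these quantities vanish there. Define
$$\Gamma=g+\mathbb E\Gamma',\qquad W=\max\{\mu,\ g+\mathbb EW'\}.$$
Thus $\Gamma$ is the spread of greedy. The quantity $W$ is its spread when it may exit, at an optimal stopping time, by buying a most influential affordable node. Since $\rho$ and $\mu$ never increase, $\Gamma\le W\le\Gamma+\mu$ and $\Gamma\le\rho b$.

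**Lemma 3.4.** *There is a function $U$ on states such that $\mathrm{OPT}(H,b)\le U\le\rho b$ and, at every nonterminal state,*
$$U\le\max\{g+\mu,\ 2g+\mathbb EU'\}.\tag{3}$$

The function $U$ relaxes the optimum by allowing part of a policy to be bought fractionally.

**Lemma 3.5.** *At every state, $U\le W+\Gamma$. More strongly, for every stopping time $\theta$ of the greedy run from that state,*
$$U\le W+\Gamma-\mathbb E[\,2\Gamma_\theta-\rho_\theta b_\theta\,].$$

It follows that $W\ge\mathrm{OPT}(H,b)/2$ at every state. Algorithm 1 attains this bound without solving the stopping problem.

> **Algorithm 1: GreedyExit**
> 1. While the state is nonterminal and $2\Gamma\ge g+\mu$, buy $d$.
> 2. If the state is terminal, stop.
> 3. With probability $1/2$, buy $d$.
> 4. Buy a most influential node that is now affordable, if there is one, and stop.

**Theorem 3.6.** *For BAIM in the IC model with full-adoption feedback, GreedyExit has spread at least $\mathrm{OPT}/2$. With sampled estimates, it has spread at least $(1/2-\epsilon)\mathrm{OPT}$ and runs in time polynomial in the input size and $1/\epsilon$.*

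*Proof.* Let $R$ be its spread from a given state. We show by induction that $R\ge\Gamma$ and $2R\ge U$. Both hold at terminal states.

If $2\Gamma\ge g+\mu$, then $R=g+\mathbb ER'\ge\Gamma$. Hence $2R\ge g+\mu$ and $2R\ge2g+\mathbb EU'$, and (3) applies.

Otherwise $2R=g+\mu+\mathbb E\mu'>2\Gamma+\mathbb E\mu'$, so $R\ge\Gamma$. Lemma 3.5 gives $U'\le2\Gamma'+\mu'$. Therefore $2g+\mathbb EU'\le2\Gamma+\mathbb E\mu'<2R$, and (3) applies again.

Sampling is treated in Appendix A.10. □

**Example 3.7.** Take three disjoint stars with edge probability $1$ and unaffordable leaves. Two have $N$ nodes and a center of cost $1/2$. The third has $(1+3\gamma)N$ nodes and a center of cost $1/2+\gamma$, where $\gamma>0$ is small. Every exit rule obtains $(1+3\gamma)N$, while $\mathrm{OPT}=2N$.

## 4 BEYOND ONE HALF

### 4.1 The STEER Algorithm

Let $M=\max\{\Gamma,\mu\}$ at the initial state. Lemma 3.5 gives $M\le W\le\mathrm{OPT}\le3M$. Set
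$$\delta=10^{-5},\qquad\tau=\delta^2M,\qquad K_0=4/\delta^2.$$
A node is *small* if it costs at most $\delta$, and *large* otherwise. A small node of the current graph $H$ is *light* if $\Delta_H(v)\le\tau$. The rules **All**, **Small** and **Light** propose a densest affordable node, a densest small node and a densest light node, respectively. The last two rules do not depend on the remaining budget.

**Definition 4.1 (Steered plan).** A *steered plan* is a plan on $G$ of cost at most $1$ that keeps a current rule, initially All. At each moment it may do one of the following:

- pay for the node that its rule proposes;
- stop;
- *intervene*, that is, seed at most one node of its choice, paid or free, and then choose a new rule.

Let $r$ be the supremum of the values of steered plans with at most $K_0$ interventions in expectation. Then $W\le r$ at the initial state. Also, every policy with at most $1/\delta$ seeds has spread at most $r$.

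**Lemma 4.2.** *For every fixed $\epsilon>0$, there is a randomized polynomial-time policy with spread at least $r-\epsilon\,\mathrm{OPT}$.*

The policy solves a constant number of nested optimal stopping problems, using the method of Chen and Goldberg [2]. STEER is this policy with $\epsilon=10^{-6}$.

**Theorem 4.3.** *For BAIM in the IC model with full-adoption feedback, we have $\mathrm{OPT}\le1.996\,r$. Consequently, STEER runs in polynomial time, always respects the budget, and has spread at least $0.501\cdot\mathrm{OPT}$.*

### 4.2 The Shadow Policy

For the rest of this section and in Appendices A.6–A.9, we measure spread in units of $r$ and suppose, for a contradiction, that
$$r=1,\qquad\mathrm{OPT}>1.996.\tag{4}$$
Let $T$ be the random total cost of the small seeds of $\pi^*$. The first consequence of (4) is that small nodes offer little more than $r$.

**Lemma 4.4.** *Under (4), every plan on $G$ whose paid seeds are small and cost at most $t$ in total has value at most $1+0.0895\,t$.*

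Next we build a plan that follows a simulated run of $\pi^*$, the shadow. When the shadow activates a node, it reads the true coin if our plan has already activated that node. Otherwise it draws a private coin. The construction is used only in the analysis.

> **Procedure Shadow($w$)**
>
> Start with $H=G$, the rule Light, and credit $\kappa=0$. Whenever the shadow announces a seed $o$, let $t$ be the total cost of its small seeds so far, including $o$ if it is small. Perform one of the following steps, and then let the shadow run the cascade of $o$.
>
> - **(L)** If $o$ is small, $t\le w$ and $\Delta_H(o)\le\tau$, add $c(o)$ to $\kappa$. While the rule proposes a node of cost at most $\kappa$, pay for it and subtract its cost from $\kappa$.
> - **(H)** If $o$ is small, $t\le w$ and $\Delta_H(o)>\tau$, pay for $o$ and set $\kappa=0$.
> - **(X)** Otherwise, seed $o$ for free and set $\kappa=0$. If $o$ is small, the procedure *closes* after this step.
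>
> The procedure ends when it closes or the shadow stops.

This is a steered plan whose paid seeds are small and cost at most $w$ in total. Let $y(w)$ be its value, and let $\ell(w)$ be the expected total size of its free cascades. The parameter $w$ is compared only with sums of costs. Hence $y$ is a right-continuous step function with finitely many steps, and $y(0)=0$.

**Lemma 4.5.** *Assume (4), and let $0\le w\le1$. Then Shadow($w$) makes at most $K_0-2/\delta$ interventions in expectation, and $\ell(w)\le0.00402$. If $y(w)\le0.44$, then $\mathbb P[T\le w]\le0.2891$.*

Roughly, following the shadow through the window accounts for $2y$ of its spread, and the rest of the shadow is worth at most $2-y$. If the shadow often stopped inside the window, the total would fall short of (4).

### 4.3 Approximation Guarantee

**Lemma 4.6.** *Assume (4), and let $0\le w\le1$. Let $\sigma$ be a steered plan with at most $K_0-2/\delta$ interventions in expectation, whose paid seeds are small and cost at most $w$ in total. If it has value $y$ and its free cascades have expected total size $\ell$, then*
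$$\mathrm{OPT}\le2+\mathbb P[T<w]-y+\ell+0.0895\,(1+w).$$

**Lemma 4.7.** *Under (4), following the rule Small for as long as the total cost stays at most $0.59$ gives value at least $0.44$.*

*Proof of Theorem 4.3.* Assume (4). We distinguish two cases.

Suppose first that $y(w)\ge0.44$ for some $w\le0.59$. Take the least such $w$, which is positive, and let $\sigma=\mathrm{Shadow}(w)$. For $w'<w$ sufficiently close to $w$, we have $y(w')<0.44$ and $\{T<w\}=\{T\le w'\}$. Lemma 4.5 gives $\mathbb P[T<w]\le0.2891$.

Otherwise, take $w=0.59$ and let $\sigma$ be the plan of Lemma 4.7. Since $y(w)<0.44$, Lemma 4.5 again gives $\mathbb P[T<w]\le0.2891$.

In both cases $\sigma$ has value at least $0.44$, and its free cascades have expected total size at most $0.00402$. By Lemma 4.6,
$$\mathrm{OPT}\le2+0.2891-0.44+0.00402+0.0895\cdot1.59<1.9955,$$
which contradicts (4). Finally, $1/1.996-10^{-6}>0.501$, so Lemma 4.2 completes the proof. □

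## 5 RELATED WORKS

Kempe et al. [11] introduced influence maximization. Golovin and Krause [7] proved the ratio $1-1/e$ for the adaptive problem with uniform costs, and Huang et al. [9] made that guarantee efficient. Non-uniform costs were studied by Yuan and Tang [16] and by Guo et al. [8], whose theorem is the closest result to ours. BAIM contains maximum coverage, so ratios above $1-1/e$ are NP-hard [4].

For deterministic submodular functions, partial enumeration is optimal [5, 12, 13], whereas the better of greedy and a singleton has ratio about $0.4294$ [1]. The idea of finishing a greedy prefix with one best element, and of charging the rest of the optimum to greedy, comes from Greedy+Max [15]. Section 3.2 is an adaptive counterpart.

Three other tools are borrowed. Monotonicity of the optimal adaptive value is due to Tang and Yuan [14]. Exchanging coins between independent realizations along an adaptive exploration is a known device in percolation; see Gladkov [6]. Lemma 4.2 combines sampled lookahead [10] with the stopping method of Chen and Goldberg [2].

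## 6 CONCLUSION

For BAIM in the IC model with full-adoption feedback, a simple exit test raises the guarantee from about $0.316$ to $1/2-\epsilon$, and a constant number of interventions raises it to $0.501$. It remains open whether $1-1/e-\epsilon$ is attainable, and whether a practical algorithm can exceed $1/2$.

## A MISSING PROOFS

### A.1 Proof of Lemma 3.2

The policy keeps a working graph, initially $H'$, from which it deletes each cascade of the plan. For a free seed, it draws the cascade using private coins. For a paid seed $v$, it buys $v$ and takes as the cascade the nodes reachable from $v$ inside the working graph along truly live edges. These nodes are truly active, so their coins have been revealed.

The working process reads a true coin only when its node leaves the working graph. It therefore has the law of the plan. Its paid cascades are disjoint sets of truly active nodes. □

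### A.2 Proof of Lemma 3.3

Given the history of $\sigma$, the coins of $A$ are known, no live edge leaves $A$, and all other coins are untouched. A plan on $H-A$ can run $\pi$ by using the known coins on $A$ and private draws for the edges entering $A$.

A live path that ends outside $A$ avoids $A$. Thus each cascade of $\pi$, with $A$ removed, is the cascade of the same seed in the new plan. □

### A.3 Proof of Lemma 3.4

A *pair* consists of two blocks with weights $\phi,\chi\in[0,1]$. The first is a node $o\in V$, of length $c(o)$. The second is a policy, of length $t\ge0$. We require that a longest block have weight $1$. The pair has *length* $\phi c(o)+\chi t$ and *value*
$$\phi\,\Delta_H(o)+\chi\,\mathbb E\,\mathrm{OPT}(H\ominus o,t).$$
Let $U(H,b)$ be the supremum of the values of pairs of length at most $b$, or $0$ if there are none.

By (1), $\mathrm{OPT}(H,b)\le U$. Both blocks of such a pair have length at most $b$. Each block is therefore worth at most $\rho$ times its length, and $U\le\rho b$.

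Put $b'=b-c(d)$. We claim that
$$U(H,b)\le g+\max\{\mu,\ U(H,b')\}.\tag{5}$$
Take a pair of length at most $b$. If its length exceeds $b'$, fix a longest block of weight $1$ and lower the weight of the other block. Continue until the length is $b'$ or that weight is zero. This loses at most $\rho$ per unit of length.

If the length is still above $b'$, one block remains. If it is the node, its value is at most $\mu$. If it is the policy, its value is at most $\mathrm{OPT}(H,t)$. By (1), this is zero or the value of a new pair of length $t$ with unit weights, and we repeat with that pair.

Each repetition shortens the policy block by the cost of a node, so the process ends. The total loss is at most $\rho(b-b')=g$, which proves (5).

Finally, run any pair of length at most $b'$ on the same realization as the cascade $A$ of $d$. The weights are at most $1$, so nodes in $A$ contribute at most $g$ in expectation. By the argument of Lemma 3.3, the other nodes contribute at most the expected value of the same pair on $H-A$. Hence $U(H,b')\le g+\mathbb EU'$, and (3) follows. □

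### A.4 Proof of Lemma 3.5

Let $D=\min\{W+\Gamma-U,\ \Gamma\}$. By (3) and the definitions of $W$ and $\Gamma$,
$$W+\Gamma-U\ge\min\{\mathbb E\Gamma',\ \mathbb E[W'+\Gamma'-U']\}\ge\mathbb ED'.$$
Also $\Gamma\ge\mathbb ED'$. Thus $D$ is a supermartingale along the greedy run. It vanishes at terminal states, so $D\ge0$.

Moreover, $W\ge\Gamma$, $U\le\rho b$ and $\Gamma\le\rho b$ give $D\ge2\Gamma-\rho b$. Optional stopping completes the proof. □

### A.5 Proof of Lemma 4.2

**Truncation.** By Lemma 3.2, after any history the remaining value of a plan of cost at most $1$ is at most $\mathrm{OPT}$. Stopping a plan before it exceeds $K=\lceil K_0/\epsilon\rceil$ interventions therefore loses at most $\epsilon\,\mathrm{OPT}$, by Markov's inequality.

Let the *score* $a$ be the sum of $\Delta_H(v)$ over the paid seeds so far, each evaluated just before it is seeded. The expected final score is the value of the plan. The score exceeds $\Lambda=3M/\epsilon$ with probability at most $\epsilon$. The step at which this happens is known before its cascade is seen. Hence capping the score at $\Lambda$ loses at most another $\epsilon\,\mathrm{OPT}$.

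**Nested stopping problems.** Let $J_k$ be the optimal expected capped score with $k$ interventions left. It is a function of the graph, the remaining budget, the rule and the score.

It is also the value of an optimal stopping problem along the run of the current rule, which we pad to $n$ steps. The stopping reward $Z_t\in[0,\Lambda]$ is the maximum of $\min\{a,\Lambda\}$ and, if $k\ge1$, the expected value of $J_{k-1}$ after each of the $O(n)$ possible interventions.

**Solving one problem.** We recall the method of [2]. With $\mathcal F_t$ the history of the run, put
$$Y^1_t=\Lambda-Z_t,\qquad Y^{j+1}_t=Y^j_t-\mathbb E\big[\min_sY^j_s\ \big|\ \mathcal F_t\big].$$
These variables are nonnegative and nonincreasing in $j$. At the last time,
$$0\le Y^{j+1}_n=Y^1_n-\sum_{i\le j}\min_sY^i_s,$$
so $\min_sY^j_s\le\Lambda/j$ on every path. By optional stopping, $\mathbb EY^1_\theta-\mathbb EY^j_\theta$ is the same for all stopping times $\theta$.

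Estimate each $Y^j_t$ to within $\Lambda/j$, and stop at the first estimate that is at most $2\Lambda/j$. This rule is within $3\Lambda/j$ of optimal.

**Running time.** Suppose that $Z_t$ can be estimated in polynomial time to any constant fraction of $\Lambda$, with exponentially small failure probability. For constant $j$, the same holds for $Y^j_t$, by $j$ nested levels of sampling and Hoeffding's inequality. Simulating the stopping rule then estimates $J_k$ in the same sense.

By induction, this holds for all $k\le K$. We make each stopping decision and each choice of intervention accurate to $\epsilon M/K$, which is a constant fraction of $\Lambda$. The total loss is $O(\epsilon)\,\mathrm{OPT}$. Carry out the resulting plan by Lemma 3.2, and rescale $\epsilon$. □

### A.6 Proof of Lemma 4.4

Run greedy from $(G,1)$. For $0<s\le1$, let $\theta_s$ be the last state whose remaining budget is at least $s$. This is a stopping time, because the state determines the next purchase. Define
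$$p(s)=\mathbb E\rho_{\theta_s},\qquad F(s)=\int_0^sp(u)\,du.$$
Then $p$ is nondecreasing and $F(1)=\Gamma\le1$.

Each greedy step has expected gain equal to its density times its cost. Therefore
$$\mathbb E\Gamma_{\theta_s}=F(s)+\mathbb E[\rho_{\theta_s}(b_{\theta_s}-s)].$$
Lemma 3.5 and (4) now give
$$2F(s)-s\,p(s)\le W+\Gamma-\mathrm{OPT}\le0.004.$$
It follows that $(F(s)-0.002)/s^2$ is nondecreasing, and hence $F(s)\le0.002+s^2$. Taking $s=0.045$ gives
$$p(\delta)\le\frac{F(0.045)}{0.045-\delta}\le\frac{0.004025}{0.04499}<0.0895.$$

At $\theta_\delta$, every remaining small node is affordable and so has density at most $\rho_{\theta_\delta}$. Apply Lemma 3.3 with $\sigma$ equal to greedy stopped at $\theta_\delta$. The given plan has value at most $\Gamma+t\,p(\delta)$. □

### A.7 Proof of Lemma 4.5

Write $y=y(w)$ and $\ell=\ell(w)$. Each (H) step has expected gain above $\tau$, so the expected number of such steps is at most $\mathrm{OPT}/\tau\le3/\delta^2$. There are at most $1/\delta+1$ steps of type (X). This proves the bound on interventions.

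If the procedure closes, we let the shadow run to its end while the plan does nothing more.

**Step 1: the shadow has the law of $\pi^*$.** Fix a possible complete history of $\pi^*$. It lists activated nodes $u_1,\dots,u_k$ with coins $x_1,\dots,x_k$, grouped into cascades. Feed the plan the announcements prescribed by this history. The plan then becomes a deterministic adaptive exploration of the true coins.

Call $u_i$ *early* if this exploration activates it before the shadow's cascade containing $u_i$ is due. Let $Y_i$ be the true coin of $u_i$ if it is early, and its private coin otherwise. The shadow has the fixed history exactly when $Y_i=x_i$ for all $i$.

The exploration uncovers coins one at a time, and it knows whether a node is early before uncovering its coin. So the $Y_i$ are independent and have the correct laws. The history therefore has its correct probability.

In particular, the shadow activates $\mathrm{OPT}$ nodes in expectation. The event $\mathcal C$ that the procedure closes has probability $\mathbb P[T>w]$.

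**Step 2: nodes activated only by the shadow.** From a node activated by the plan, the shadow can move only to other such nodes. Its cascades in steps (H) and (X) therefore lie inside the plan's active set.

In a step (L), let $z(o)=\Delta_H(o)$, evaluated after the plan's purchases in that step. The part of the shadow's cascade inside $H$ is explored with unread private coins. Its conditional expected size is at most $z(o)$.

Call a maximal sequence of consecutive (L) steps a *phase*. Lay out the announced seeds of a phase as consecutive intervals whose lengths are their costs. From the same origin, lay out the nodes bought in the phase, followed by the rule's next proposal if there is one.

Suppose $z(o)>0$. Then $o$ is light throughout its step. At the end of the step the rule has a proposal, and its cost exceeds the credit. The second list therefore covers the interval of $o$.

Every node whose interval overlaps that of $o$ is the rule's proposal at some state during this step. Its density there is at least $z(o)/c(o)$. Consequently, the sum of $z(o)$ over the phase is at most the sum of the influences of the nodes bought, plus $\tau$ for the last proposal.

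The number of phases is at most $1/\delta+2$ plus the number of (H) steps, and each (H) step has expected gain above $\tau$. Since $M\le r=1$,
$$\mathbb E\sum_oz(o)\le y+\xi,\qquad\xi=\tau(1/\delta+2)\le2\cdot10^{-5}.$$

From now on, let $H$ be the plan's final residual graph. On $\mathcal C$, the shadow has remaining budget $b^*<1-w$ when the procedure closes. Its later cascades inside $H$ are those of a policy on a subgraph of $H$, run with private coins. Put
$$Q=\mathbb E[\mathbf 1_{\mathcal C}\,\mathrm{OPT}(H,b^*)].$$
The plan activates $y+\ell$ nodes in expectation, so
$$\mathrm{OPT}\le2y+\ell+\xi+Q.\tag{6}$$

**Step 3: two ways to finish.** First, pay for the seeds in the (X) steps as well. This does not change the process, and the plan never spends more than the shadow. On $\mathcal C$, finish with greedy and an optimal exit, which takes two more interventions. Lemma 3.5 gives $1\ge y+\ell+Q/2$. With (6) and (4), we obtain
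$$\ell\le2-\mathrm{OPT}+\xi\le0.00402.$$

Second, leave those seeds free and always finish with greedy and an optimal exit. A budget of at least $1-w$ remains. Writing $O_w=\mathrm{OPT}(G,1-w)$ and using (2),
$$1\ge y+\tfrac12\,\mathbb E\,\mathrm{OPT}(H,1-w)\ge y+\tfrac12(O_w-y-\ell).$$
Hence $O_w\le2-y+\ell$.

By Lemma 3.2, $Q\le\mathbb P[\mathcal C]\,O_w$. Substituting into (6) gives
$$\mathbb P[T>w]\ge\frac{\mathrm{OPT}-2y-\ell-\xi}{2-y+\ell}\ge\frac{1.99196-2y}{2.00402-y}$$
for $y\le0.44$. The last expression decreases in $y$ and exceeds $0.7109$ at $y=0.44$. □

### A.8 Proof of Lemma 4.6

Run $\sigma$ and $\pi^*$ separately on the same realization. Let $A$ be the set activated by $\sigma$, so that $\mathbb E|A|=y+\ell$.

Call a large seed of $\pi^*$ *regular* if the large seeds up to and including it cost at most $1-w$, and *overflowing* otherwise. The class of each seed is known before its cascade is seen. We bound the contribution of each class.

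**Small seeds.** Let $X$ be the expected number of nodes outside $A$ in their cascades. Regard $\pi^*$ as a plan that pays only for these seeds. Lemma 3.3 gives a plan that we append to $\sigma$. The combined plan has small paid seeds, cost at most $1+w$, and value $y+X$. By Lemma 4.4,
$$y+X\le1+0.0895\,(1+w).$$

**Regular seeds.** Let $L$ be the corresponding expectation for these seeds. Lemmas 3.3 and 3.2 give policies on $G-A$ with at most $1/\delta$ seeds, cost at most $1-w$, and expected spread at least $L$. Appending them to $\sigma$ gives a steered plan with at most $K_0$ interventions in expectation. Hence $y+L\le1$.

**Overflowing seeds.** These occur only when $T<w$. Condition on the history of $\pi^*$ just before the first one. The remaining run, with only the large seeds paid, is a plan on a subgraph of $G$. It has at most $1/\delta$ paid seeds and cost at most $1$, so its value is at most $r=1$ by Lemma 3.2. Overflowing seeds therefore contribute at most $\mathbb P[T<w]$.

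Adding these bounds to $\mathrm{OPT}\le y+\ell+X+L+\mathbb P[T<w]$ proves the lemma. □

### A.9 Proof of Lemma 4.7

The large seeds of $\pi^*$ contribute at most $r=1$, by Lemma 3.2. Its small seeds therefore contribute at least $0.996$.

Follow the rule Small. For $0\le s\le0.59-\delta$, consider the last state at which the total spending is at most $s$. Let $\lambda(s)$ be the expected largest density of a small node there, counting $0$ if none remains. Put $h(s)=\int_0^s\lambda(u)\,du$.

At that state, at most $h(s)$ nodes are active in expectation. Lemma 3.3 gives $0.996\le h(s)+\lambda(s)$, and hence $h(s)\ge0.996(1-e^{-s})$.

Every proposal made at spending at most $0.59-\delta$ is bought. The value is therefore at least $h(0.59-\delta)>0.443$. □

### A.10 Replacing Influences by Estimates

Draw $\mathrm{poly}(n/\eta)$ realizations once. Let $\hat\Delta_H(v)$ be the average size of the cascade of $v$ in $H$ over this sample. There are at most $n2^n$ pairs $(H,v)$, and $\Delta_H(v)\ge1$ for $v\in H$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$, all estimates are within a factor $1\pm\eta$. Like $\Delta$, the estimate $\hat\Delta$ cannot increase when nodes are deleted.

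Define densities, $\mu$, lightness and scores using $\hat\Delta$. The proofs use these quantities only through monotonicity and by identifying a node's influence with its expected cascade size. Each identification now errs by $O(\eta n)$, and a run has at most $n$ nonempty cascades. Thus every inequality above holds up to an additive $O(\eta n^2)$.

For GreedyExit, estimate $\Gamma$ at each visited state to within $\eta$ by simulating greedy. The test in Algorithm 1 can then be wrong only when its two sides differ by $O(\eta n)$. Since $\mathrm{OPT}\ge1$, taking $\eta$ to be a sufficiently small multiple of $\epsilon/n^2$ proves Theorem 3.6.

For STEER, estimate $M$ to within one percent, and take $\eta$ to be a sufficiently small constant multiple of $1/n^2$. All numerical bounds in Section 4 have positive slack, and $r\ge1$ in the original units, so the errors are absorbed.

Both algorithms check affordability exactly. They therefore respect the budget even when an estimate fails. □
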